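\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DGG}{\Delta_{\mathrm{GG}}}
\newcommand{\DMG}{\Delta_{\mathrm{MG}}}
\newcommand{\DGM}{\Delta_{\mathrm{GM}}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Age of Information Bounds for\\ G/G/1/1 Systems with Dropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single server that drops every update arriving during a service. Interarrival times $Y$ and service times $S$ form independent i.i.d.\ sequences with finite second moments. With no further assumption, we prove that the average age of information is at most $E[Y^2]/(2E[Y])+E[S^2]/(2E[S])+E[S]$, and that this bound is sharp. It is the linear case of a bound that holds for every continuous nondecreasing concave age penalty. We then ask when Poisson arrivals of the same rate give an upper bound on the average age. They do if $Y$ is new better than used in expectation (NBUE) and $S$ has increasing failure rate, and neither class can be enlarged within the six classical aging classes. In particular, the comparison that Soysal and Ulukus stated for NBUE service times is false. When both $Y$ and $S$ are NBUE, it holds after adding $E[Y]/e$, and the constant $1/e$ is optimal. Finally, for exponential service times, we prove that periodic arrivals uniquely minimize the average age at a given arrival rate.
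\end{abstract}

\section{Introduction}
A monitor can act only on the last update it has received, and that update grows older with every moment. The age of information (AoI) measures this effect by the time elapsed since the update was generated. A designer who has to guarantee a small age seldom knows the distributions of the traffic and of the link. More often, only a few moments are available. In this paper, we ask what can be guaranteed from such information when the link has no buffer.

The average age of elementary first come first served queues is calculated in \cite{KYG}. For a server that drops arrivals while it is busy, \cite{CCE} treats the M/M/1/1 system and \cite{NYS} treats the M/G/1/1 system. Soysal and Ulukus \cite[Theorem~1]{SU18} obtain the average age of the G/G/1/1 system. Their expression contains a ratio of two infinite series, which involve all convolution powers of the interarrival distribution. Later work moves from the mean to the distribution. Reference \cite{KKZ} finds the Laplace transform of the age in terms of renewal equations, and \cite{CAG} bounds its tail using the departure rate or an upper bound on that rate. Phase-type systems are solved in \cite{ADA}, and \cite{Cao} gives a recursion for slotted G/G/1/$C$ queues.

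Another line of work seeks bounds that need only moments. There are two such statements for our model. The first, \cite[Corollary~3]{SU19}, says that the average age satisfies
\begin{align}
\DGG\le \frac{E[Y^2]}{2E[Y]}+\frac{E[S^2]}{2E[S]}+E[S] \label{eq:main}
\end{align}
when the interarrival time $Y$ is log-concave, where $S$ is the service time. The second says that $\DGG\le\DMG$, where $\DMG$ is the average age under Poisson arrivals of the same rate. It is stated in \cite[Theorem~2]{SU18} for interarrival times with decreasing mean residual life (DMRL) and service times that are new better than used in expectation (NBUE), and in \cite[Theorem~5]{SU19} for log-concave $Y$ and $S$. Our goal is to determine how far these two bounds hold. Throughout, the two sequences are independent and i.i.d., with finite second moments.

We first show that (\ref{eq:main}) needs no assumption on the shape of either distribution. Thus the ratio of series in \cite[Theorem~1]{SU18} never exceeds $E[S^2]/(2E[S])$. For every service distribution, this number is also its supremum over interarrival distributions. We obtain (\ref{eq:main}) from a stronger result, which bounds the whole age distribution in the increasing concave order, and we add a tail bound that needs no renewal calculation. The proof extends the subadditivity argument of Lorden \cite{Lorden} from a fixed level to a random one.

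We then turn to the Poisson comparison. We prove it for NBUE interarrival times and service times with increasing failure rate (IFR), which includes the log-concave case. For NBUE service times, we show that \cite[Theorem~2]{SU18} is false as stated. We replace it by $\DGG\le\DMG+E[Y]/e$, which holds for all NBUE interarrival times and has the best possible constant. We also decide the uncorrected comparison for every pair of the six classical aging classes. Lastly, we prove that periodic arrivals are optimal at a given rate when service is exponential, which was observed numerically in \cite{SU19}.

\section{System Model}
Updates arrive with i.i.d.\ interarrival times $Y_n\ge0$ of mean $m=E[Y]>0$. Service times $S_n>0$ are i.i.d.\ and independent of the arrivals. Both have finite second moments. We write $\bar F_X(t)=\Pr(X>t)$, $x\wedge y=\min(x,y)$, and $\langle x\rangle$ for the fractional part of $x$. The equilibrium version $X^*$ of $X$ has density $\bar F_X/E[X]$ and mean $E[X^2]/(2E[X])$.

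\subsection{Dropping}
An update that finds the server idle is served at once and is called successful. All other updates are lost. As in \cite[eqn.~(1)]{SU18}, this includes an update that arrives exactly at a service completion.

Place a successful arrival at time $A_0=0$, and let $A_k=Y_1+\dots+Y_k$. For $s\ge0$, define
\begin{align}
K(s)=\min\{k:A_k>s\},\qquad W(s)=A_{K(s)}-s,\qquad U(s)=E[K(s)]=\sum_{k\ge0}\Pr(A_k\le s),
\end{align}
and set $U(s)=0$ for $s<0$. A service of length $s$ is followed by an idle time $W(s)$. The effective interarrival time, between two successful arrivals, is $G=S+W(S)$.

We use three standard facts about the renewal function $U$. Restarting the arrivals at $A_{K(s)}$ gives subadditivity, and Wald's equation gives the mean idle time:
\begin{align}
U(s+t)\le U(s)+U(t),\qquad mU(s)=s+E[W(s)],\qquad s,t\ge0. \label{eq:wald}
\end{align}
Next, write $(f*U)(s)=\int_{[0,s]}f(s-x)\,dU(x)$. If $\psi(0)=0$, summing over the last arrival in $[0,s]$ gives
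\begin{align}
E[\psi(W(s))]=(f_\psi*U)(s),\qquad\text{where } f_\psi(t)=E[\psi((Y-t)^+)]. \label{eq:last}
\end{align}
In particular, $\bar F_Y*U=1$ on $[0,\infty)$. Also $E[W(s)^2]\le E[Y^2]U(s)$, and $U$ grows at most linearly, so $E[G^2]<\infty$.

The stationary age $Z$ is the random variable whose distribution gives the long-run fraction of time that the age spends in each set. The average age is $\DGG=E[Z]$.

\subsection{Aging classes}
A positive random variable $X$ is
\begin{itemize}
\item IFR if $\bar F_X$ is log-concave;
\item IFR on average (IFRA) if $-t^{-1}\log\bar F_X(t)$ is nondecreasing;
\item new better than used (NBU) if $\bar F_X(s+t)\le\bar F_X(s)\bar F_X(t)$ for $s,t\ge0$;
\item DMRL if $E[X-t\,|\,X>t]$ is nonincreasing where it is defined;
\item NBUE if $E[(X-t)^+]\le E[X]\bar F_X(t)$ for $t\ge0$;
\item harmonic NBUE (HNBUE) if $E[(X-t)^+]\le E[X]e^{-t/E[X]}$ for $t\ge0$.
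\end{itemize}
Constants and variables with log-concave densities are IFR. The following inclusions are classical \cite{MO,SS}:
\begin{align}
\text{IFR}\subset\text{IFRA}\subset\text{NBU}\subset\text{NBUE}\subset\text{HNBUE},\qquad
\text{IFR}\subset\text{DMRL}\subset\text{NBUE}. \label{eq:classes}
\end{align}

\section{G/G/1/1 with Dropping}
Our starting point is an exact decomposition of the age. Its first form is due to \cite{KKZ}. The second form is the calculation of \cite[Theorem~1]{SU18}, carried out for a general test function. We include the short proof for completeness.

\begin{lemma}\label{le:dec}
The stationary age is distributed as $G^*+S$, and also as $Y^*+B+S$, where the summands are independent and
\begin{align}
\Pr(B\le x)=\frac{E[U(x\wedge S)]}{E[U(S)]},\qquad x\ge0. \label{eq:B}
\end{align}
\end{lemma}
\begin{pf}
Let $\phi$ be bounded and measurable, and let $\Phi(x)=\int_0^x\phi$. Between deliveries $n$ and $n+1$, the age rises from $S_n$ to $G_n+S_{n+1}$, so $\phi$ of the age integrates to $\Phi(G_n+S_{n+1})-\Phi(S_n)$. The pairs $(S_n,G_n)$ are i.i.d. Applying the strong law to even and odd $n$ separately gives
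\begin{align}
E[G]\,E[\phi(Z)]=E[\Phi(G+S')-\Phi(S')]=E\left[\int_0^G\phi(t+S')\,dt\right],
\end{align}
where $S'$ is an independent copy of $S$. This is the first form. Now split $[0,G)$ into the intervals $[A_k,A_{k+1})$ with $A_k\le S$. Since $Y_{k+1}$ is independent of $(A_k,S,S')$, the right hand side equals
\begin{align}
m\sum_{k\ge0}E\left[\ind\{A_k\le S\}\,\phi(A_k+Y^*+S')\right]=mE[U(S)]\,E[\phi(B+Y^*+S')].
\end{align}
By (\ref{eq:wald}), $E[G]=mE[U(S)]$, and the second form follows.
\end{pf}

Taking means, we have
\begin{align}
\DGG=\frac{E[G^2]}{2E[G]}+E[S]=\frac{E[Y^2]}{2E[Y]}+E[B]+E[S]. \label{eq:exact}
\end{align}
Here $E[B]$ is the ratio of series in \cite[Theorem~1]{SU18}. It is the only term that couples the two distributions.

\subsection{Arbitrary interarrival and service times}
Our main result replaces $B$ by variables that depend only on the service distribution.

\begin{theorem}\label{th:main}
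In a G/G/1/1 system with dropping, let $Y$ and $S$ have any distributions with finite second moments. All summands below are independent.

(a) For every continuous nondecreasing concave function $\phi$ on $[0,\infty)$,
\begin{align}
E[\phi(Z)]\le E[\phi(Y^*+S^*+S)]. \label{eq:icv}
\end{align}
In particular, the average age satisfies (\ref{eq:main}).

(b) For every $x$, we have $\Pr(Z>x)\le\Pr(Y^*+\hat S+S>x)$, where
\begin{align}
\Pr(\hat S>t)=\frac{E[S\,\ind\{S>t\}]}{E[S]+t\bar F_S(t)},\qquad t\ge0. \label{eq:hat}
\end{align}
\end{theorem}

We need the following lemma. Its case $u=s$ is the step used in \cite{Lorden}. Inequality (\ref{eq:sub2}) is a dual form of the fact that uniformly distributed item sizes can be packed perfectly into bins, see \cite{CL}. We give a direct proof.

\begin{lemma}\label{le:sub}
Let $f:[0,\infty)\to\mathbb R$ be measurable, locally bounded and subadditive, and let $I(t)=\int_0^tf$. For $0<s\le u$,
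\begin{align}
2I(s)&\ge sf(u)-(u-s)f(s), \label{eq:sub1}\\
2uI(s)&\ge s^2f(u). \label{eq:sub2}
\end{align}
\end{lemma}
\begin{pf}
Subtracting a multiple of $x$ from $f$ preserves subadditivity and changes both sides of (\ref{eq:sub1}) equally. So assume $f(s)=0$. For $x\in[0,s)$, write $u=x+x'+js$ with $x'\in[0,s)$ and an integer $j\ge0$. Then $f(u)\le f(x)+f(x')$. The map $x\mapsto x'$ is a reflection modulo $s$, so it preserves Lebesgue measure on $[0,s)$. Integration gives $sf(u)\le2I(s)$, which proves (\ref{eq:sub1}).

For general $f$, the case $u=s$ reads $2I(s)\ge sf(s)$. Adding $u-s$ times this inequality to $s$ times (\ref{eq:sub1}) gives (\ref{eq:sub2}).
\end{pf}

\noindent{\bf Proof of Theorem~\ref{th:main}:}
(a) The idea is to compare two service times at once. Let $\ell_s(t)=\int_0^t(x\wedge s)\,dx$. We claim that, for all $s,u,t>0$,
\begin{align}
u\int_0^tU(x\wedge s)\,dx+s\int_0^tU(x\wedge u)\,dx\ \ge\ U(s)\ell_u(t)+U(u)\ell_s(t). \label{eq:pair}
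\end{align}
By symmetry, let $s\le u$. For $t\ge u$, both sides have slope $uU(s)+sU(u)$ in $t$, so we may also let $t\le u$. The two sides are linear in $U$, and they agree when $U(x)$ is replaced by $x$. Hence we may replace $U$ by the subadditive function $f(x)=U(x)-xU(s)/s$, which vanishes at $s$. With $b=f(u)$, the claim becomes
\begin{align}
uI(t\wedge s)+sI(t)\ge b\,\ell_s(t). \label{eq:pair2}
\end{align}

Suppose $t\le s$. Applying (\ref{eq:sub2}) to the pairs $(t,s)$ and $(t,u)$ gives $I(t)\ge0$ and $uI(t)\ge bt^2/2=b\,\ell_s(t)$. Thus (\ref{eq:pair2}) holds.

Suppose $s<t\le u$. Then $\ell_s(t)=st-s^2/2$ lies between $st/2$ and $st$. Applying (\ref{eq:sub1}) to $(s,u)$ and $(s,s)$ gives $I(s)\ge sb^+/2$, and applying (\ref{eq:sub2}) to $(t,u)$ gives $I(t)\ge bt^2/(2u)$. The left hand side of (\ref{eq:pair2}) is therefore at least
\begin{align}
\frac{bs}{2}\left(u+\frac{t^2}{u}\right)\ge bst\ge b\,\ell_s(t)\quad\text{if }b\ge0,
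\qquad\qquad
\frac{bst^2}{2u}\ge\frac{bst}{2}\ge b\,\ell_s(t)\quad\text{if }b<0.
\end{align}
This proves (\ref{eq:pair}).

Substitute two independent copies of $S$ for $s$ and $u$ in (\ref{eq:pair}), take expectations, and divide by $2E[S]E[U(S)]$. Since $\Pr(S^*\le x)=E[x\wedge S]/E[S]$, we obtain from (\ref{eq:B}) that
\begin{align}
\int_0^t\Pr(B\le x)\,dx\ge\int_0^t\Pr(S^*\le x)\,dx,\qquad t\ge0.
\end{align}
This is the standard criterion for $E[\psi(B)]\le E[\psi(S^*)]$ to hold for all nondecreasing concave $\psi$ \cite[Section~4.A]{SS}. Condition on $Y^*+S=y$ in Lemma~\ref{le:dec} and take $\psi(x)=\phi(x+y)$. This gives (\ref{eq:icv}), and $\phi(x)=x$ gives (\ref{eq:main}).

(b) The denominator in (\ref{eq:hat}) equals $E[S\,\ind\{S>t\}]+E[S\wedge t]$. The first term decreases to zero and the second increases, so (\ref{eq:hat}) defines a distribution. For $0<s\le t<u$, subadditivity and monotonicity give
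\begin{align}
U(u)-U(t)\le U(u-t)\le\left\lceil\frac{u-t}{s}\right\rceil U(s)\le\frac us\,U(s).
\end{align}
Multiply by $s$, and put $u=S$ and $s=S'\wedge t$ on the event $\{S>t\}$, with $S'$ an independent copy of $S$. Taking expectations and dividing by $E[U(S)]$ yields
\begin{align}
\Pr(B>t)\,E[S\wedge t]\le E[S\,\ind\{S>t\}]\,\Pr(B\le t).
\end{align}
Hence $\Pr(B>t)\le\Pr(\hat S>t)$, and Lemma~\ref{le:dec} completes the proof. $\blacksquare$
\medskip

Next, we show that (\ref{eq:main}) is sharp in two senses.

\begin{theorem}\label{th:sharp}
(a) For every feasible pair $(E[Y],E[Y^2])$, equality holds in (\ref{eq:main}) for some interarrival distribution with these moments and a constant service time.

(b) Fix any service distribution with a finite second moment and any $\alpha>0$. The supremum of $\DGG$ over interarrival distributions with $E[Y^2]/(2E[Y])=\alpha$ equals the right hand side of (\ref{eq:main}).
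\end{theorem}
\begin{pf}
(a) Let $y=E[Y^2]/m$. Let $Y=y$ with probability $m/y$ and $Y=0$ otherwise, and let $S=ny$ for a positive integer $n$. The measure $dU$ gives equal mass to each of $0,y,2y,\dots$. Hence $B$ is uniform on $\{0,y,\dots,ny\}$, and $E[B]=ny/2=E[S^*]$.

(b) For $0<\epsilon<\min(1,2\alpha)$, let $Y=\epsilon$ with probability $1-\epsilon^2$ and $Y=M$ otherwise. By continuity, we can choose $M>\epsilon$ so that $E[Y^*]=\alpha$. Then
\begin{align}
x(1-\epsilon^2)^{x/\epsilon}\le\epsilon U(x)\le x+\epsilon,\qquad x\ge0.
\end{align}
As $\epsilon\to0$, dominated convergence in (\ref{eq:B}) gives $\Pr(B>x)\to\Pr(S^*>x)$. By Fatou's lemma, $\liminf E[B]\ge E[S^*]$, and the claim follows from (\ref{eq:exact}) and (\ref{eq:main}).
\end{pf}

Concavity cannot be dropped from (\ref{eq:icv}). When $Y=S=1$, the variable $B$ is uniform on $\{0,1\}$ while $S^*$ is uniform on $[0,1]$, so every strictly convex $\phi$ violates the inequality.

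The first two terms of (\ref{eq:main}) form the exact age of a two-hop cache network with independent renewal clocks \cite{KU}. In our system, the service clock is restarted by the arrivals, and Theorem~\ref{th:main} shows that additivity survives as an inequality. The bound in \cite[Corollary~1]{SU18} is also valid for all distributions and is exact for periodic arrivals, but it requires the first two moments of $K(S)$.

For log-concave $Y$, \cite{SU19} deduces (\ref{eq:main}) from the inequality $E[B]\le E[S^2]/(2E[G])$, stated as Theorem~4 there. That inequality can fail. If $Y$ is uniform on $[0.9,1]$ and $S=1$, then $K(S)=2$ and $E[B]=0.475$, whereas $E[S^2]/(2E[G])=1/3.8$. Theorem~\ref{th:main} thus also supplies a proof in the log-concave case.

\subsection{NBUE interarrival and IFR service times}
With Poisson arrivals of rate $1/m$, the idle time is exponential and independent of $S$, and (\ref{eq:exact}) becomes \cite{NYS}
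\begin{align}
\DMG=m+\beta+E[S],\qquad \beta=\frac{E[S^2]}{2(m+E[S])}. \label{eq:MG}
\end{align}
To compare a general system with this one, define
\begin{align}
g(s)=m-E[W(s)],\qquad v(s)=E\left[mW(s)-\tfrac12W(s)^2\right],\qquad \kappa(s)=(s-\beta)g(s)+v(s).
\end{align}
Insert $G=S+W(S)$ and $E[S^2]=2\beta(m+E[S])$ into $E[(m+\beta)G-G^2/2]$. For arbitrary $Y$ and $S$, this gives
\begin{align}
E[G]\,(\DMG-\DGG)=E[\kappa(S)]. \label{eq:diff}
\end{align}

\begin{theorem}\label{th:ifr}
In a G/G/1/1 system with dropping, let $Y$ be NBUE and let $S$ be IFR. Then $\DGG\le\DMG$.
\end{theorem}

For NBUE arrivals, $g$ and $v$ are nonnegative, but $\kappa$ can be negative below $\beta$. The next lemma controls this negative part.

\begin{lemma}\label{le:key}
Let $Y$ be NBUE with $m=1$. Put $\delta=1-E[Y^2]/2$ and $\Gamma(s)=\int_0^sg$. Then $\delta\ge0$, $0\le g\le1$, $0\le v\le1/2$, and $\Gamma(s)\le\delta(1+s)$. Moreover, for $0\le a\le s$,
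\begin{align}
\int_a^s\big[(x-a)g(x)+v(x)\big]dx\ \ge\ \delta\left(\frac{(s-a)^2}{2}-a\right). \label{eq:key}
\end{align}
\end{lemma}
\begin{pf}
Let $q(t)=\bar F_Y(t)-E[(Y-t)^+]$ for $t\ge0$. Then
\begin{align}
0\le q(t)\le(t\wedge1)\bar F_Y(t). \label{eq:q}
\end{align}
The lower bound is the NBUE property. The upper bound holds because $E[(Y-t)^+]$ is nonnegative and, since $E[Y\ind\{Y>t\}]\ge E[Y]\bar F_Y(t)$, at least $(1-t)\bar F_Y(t)$. We also have
\begin{align}
\int_t^\infty q(\tau)\,d\tau=E\left[(Y-t)^+-\tfrac12\big((Y-t)^+\big)^2\right],
\end{align}
so $\int_0^\infty q=\delta\ge0$. By (\ref{eq:last}), $g=q*U\ge0$ and $v=(\int_\cdot^\infty q)*U\ge0$. The bounds $g\le1$ and $v\le1/2$ are immediate from the definitions. Fubini's theorem gives
\begin{align}
\Gamma(x)=\int_0^xq(\tau)U(x-\tau)\,d\tau,\qquad v(x)=\delta U(x)-\Gamma(x). \label{eq:Gv}
\end{align}
By (\ref{eq:wald}), $U(x)=1+x-g(x)$ for $x\ge0$. Therefore
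\begin{align}
z(x):=\delta(1+x)-\Gamma(x)=v(x)+\delta g(x)\ge0, \label{eq:z}
\end{align}
which proves the bound on $\Gamma$. Substituting $U(x-\tau)=1+x-\tau-g(x-\tau)$ in (\ref{eq:Gv}), we get
\begin{align}
z(x)=\int_0^\infty q(\tau)\rho_\tau(x)\,d\tau+c(x),\qquad c(x)=\int_0^xq(\tau)g(x-\tau)\,d\tau\ge0, \label{eq:z2}
\end{align}
where $\rho_\tau(x)=\tau$ for $x\ge\tau$ and $\rho_\tau(x)=1+x$ for $x<\tau$.

We need two estimates on $c$. Let $p=q^2/\bar F_Y$, with $p=0$ where $\bar F_Y=0$. Since $\bar F_Y*U=1$, the Cauchy--Schwarz inequality gives $g^2=(q*U)^2\le p*U$. Applying it once more,
\begin{align}
c(s)^2\le\int_0^sp(\tau)\,d\tau\int_0^s\bar F_Y(\tau)\,(p*U)(s-\tau)\,d\tau=\left(\int_0^sp(\tau)\,d\tau\right)^2,
\end{align}
where the equality follows by reordering the convolutions and using $\bar F_Y*U=1$. With (\ref{eq:q}), this yields the first estimate,
\begin{align}
c(s)\le\int_0^s(\tau\wedge1)q(\tau)\,d\tau. \label{eq:c1}
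\end{align}
For the second, extend $\Gamma$ by zero to negative arguments. It is nondecreasing and 1-Lipschitz. Hence the quantity $\Gamma(s-\tau)-\Gamma(a-\tau)-\Gamma(s)+\Gamma(a)$ is at least $-\tau$, and also at least $-(s-a)$. Its integral against $q(\tau)\,d\tau$ equals $\int_a^s(c-\delta g)$, so
\begin{align}
\int_a^s\big[c(x)-\delta g(x)\big]dx\ge-\int_0^\infty\big(\tau\wedge(s-a)\big)q(\tau)\,d\tau. \label{eq:c2}
\end{align}

By (\ref{eq:z}), $g=\delta-z'$ almost everywhere and $v=z-\delta g$. After an integration by parts, the left hand side of (\ref{eq:key}) minus its right hand side equals
\begin{align}
\delta a-(s-a)z(s)+\int_a^s\big[2z(x)-\delta g(x)\big]dx.
\end{align}
Insert (\ref{eq:z2}), use $2c\ge c$ in the integral, and apply (\ref{eq:c1}) and (\ref{eq:c2}). The result is at least $\int_0^\infty q(\tau)R(\tau)\,d\tau$, where
\begin{align}
R(\tau)=a+2\int_a^s\rho_\tau(x)\,dx-\big(\tau\wedge(s-a)\big)-(s-a)\big[\rho_\tau(s)+(\tau\wedge1)\ind\{\tau\le s\}\big].
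\end{align}
It remains to check that $R\ge0$. If $\tau\le a$, then
\begin{align}
R(\tau)\ge a+2\tau(s-a)-\tau-2\tau(s-a)=a-\tau\ge0.
\end{align}
If $a<\tau\le s$, then $2\int_a^s\rho_\tau=(\tau-a)(2+\tau+a)+2\tau(s-\tau)$, while the last product in $R$ is at most $(\tau-a)(\tau+1)+2\tau(s-\tau)$. Hence
\begin{align}
R(\tau)\ge a+(\tau-a)(1+a)-\tau=a(\tau-a)\ge0.
\end{align}
If $\tau>s$, then
\begin{align}
R(\tau)=a+(s-a)(2+s+a)-(s-a)-(s-a)(1+s)=a+a(s-a)\ge0.
\end{align}
This proves (\ref{eq:key}).
\end{pf}

\noindent{\bf Proof of Theorem~\ref{th:ifr}:}
Rescale time so that $m=1$. We first show that
\begin{align}
\int_a^\infty\kappa(x)\bar F_S(x)\,dx\ge0\qquad\text{for all }a\ge0. \label{eq:tail}
\end{align}
For $a\ge\beta$, the integrand is nonnegative. Let $a<\beta$. For $s>a$, write $x-\beta=(x-a)-(\beta-a)$ in $\kappa$. Lemma~\ref{le:key} gives
\begin{align}
\int_a^s\kappa(x)\,dx\ge\delta\left(\frac{(s-a)^2}{2}-a\right)-(\beta-a)\,\delta(1+s)
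=\delta\left(\frac{s^2+a^2}{2}-\beta(1+s)\right).
\end{align}
For $s\le a$, we have $s^2/2-\beta(1+s)\le0$. Therefore
\begin{align}
\int_a^\infty\kappa(x)\bar F_S(x)\,dx=E\left[\ind\{S>a\}\int_a^S\kappa(x)\,dx\right]\ge\delta\,E\left[\frac{S^2}{2}-\beta(1+S)\right]=0
\end{align}
by the definition of $\beta$. This proves (\ref{eq:tail}).

Let $L\le\infty$ be the right endpoint of the support of $S$. Since $S$ is IFR, its distribution consists of a density $h\bar F_S$ on $(0,L)$, with $h\ge0$ nondecreasing, and possibly an atom at $L$. If $L$ is finite, then $E[S^2]\le LE[S]$ gives $\beta\le L$. The atom thus contributes a nonnegative amount to $E[\kappa(S)]$. The density contributes
\begin{align}
\int_0^L\kappa(x)h(x)\bar F_S(x)\,dx=\int_0^\infty\int_{\{0<x<L:\,h(x)>y\}}\kappa(x)\bar F_S(x)\,dx\,dy.
\end{align}
Fubini's theorem applies because $|\kappa(x)|\le x+\beta+1$. Each inner domain is empty or is an interval with right endpoint $L$, so each inner integral is nonnegative by (\ref{eq:tail}). Hence $E[\kappa(S)]\ge0$, and (\ref{eq:diff}) completes the proof. $\blacksquare$

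\subsection{NBUE interarrival and NBUE service times}
Beyond IFR service times, Poisson arrivals need not be the worst NBUE arrivals. The next theorem bounds the possible excess.

\begin{theorem}\label{th:nbue}
In a G/G/1/1 system with dropping, let $Y$ be NBUE. For every service distribution with a finite second moment,
\begin{align}
\DGG\le\DMG+E[Y]\,\frac{E[(\beta-S)^+]}{E[S]}. \label{eq:excess}
\end{align}
If $S$ is also NBUE, then
\begin{align}
\DGG\le\DMG+\frac{E[Y]}{e}. \label{eq:e}
\end{align}
The constant $1/e$ cannot be reduced, even if the arrivals are required to be periodic.
\end{theorem}
\begin{pf}
Let $m=1$. By Lemma~\ref{le:key}, $\kappa(s)\ge-(\beta-s)^+$. Since $E[G]\ge E[S]$, (\ref{eq:diff}) gives (\ref{eq:excess}). If $S$ is NBUE, it is HNBUE. Integrating the HNBUE inequality over $t$ gives $E[S^2]\le2E[S]^2$, so $\beta\le E[S]$. Using that inequality again at $t=E[S]$,
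\begin{align}
E[(\beta-S)^+]\le E[(E[S]-S)^+]=E[(S-E[S])^+]\le E[S]/e.
\end{align}
This proves (\ref{eq:e}).

For sharpness, let $Y=1$, so that $g(s)=\langle s\rangle$. Let $X$ be exponential with mean one. For an integer $n\ge2$, put $N=\lfloor nX\rfloor$ and $S=s_N$, where
\begin{align}
s_j=j+3-\frac1n\quad(0\le j<n),\qquad s_j=j+2+\frac1n\quad(j\ge n).
\end{align}
We check that $S$ is NBUE. The condition is trivial for $t<s_0$. If $s_{j-1}\le t<s_j$, then $t>j+1$ and $\{S>t\}=\{N\ge j\}$. Since $N$ is geometric,
\begin{align}
E[S-t\,|\,S>t]<(j+E[N]+3)-(j+1)=E[N]+2<E[S].
\end{align}
We have $|S/n-X|\le3/n$. As $n\to\infty$, it follows that $\beta/n\to1$ and $E[G]/n\to1$. Also $g(S)\to\ind\{X<1\}$, and $v$ is bounded. By (\ref{eq:diff}) and dominated convergence, $\DGG-\DMG\to E[(1-X)^+]=1/e$.
\end{pf}

Constants are DMRL, so this disproves \cite[Theorem~2]{SU18}. A counterexample can also be checked by hand. Let $Y=1$, and let $S$ equal $9.99$ with probability $0.1$ and $100.01$ with probability $0.9$. This $S$ is NBUE, since $100.01-9.99<E[S]=91.008$. The variable $G$ equals $10$ or $101$, and
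\begin{align}
\DGG-E[S]=\frac{9190.9}{183.8}>50,\qquad \DMG-E[S]=1+\frac{9011.7801}{184.016}<49.98.
\end{align}
The proof outline in \cite{SU18} replaces $S_n+W_n$ by $S_{n+1}+W_n$, where $W_n$ is the idle time after service $n$. These sums have the same mean. Their distributions differ in general, because $W_n$ depends on $S_n$.

One may still hope that a class between IFR and NBUE suffices for the service times, or that the condition on the arrivals can be relaxed. Within (\ref{eq:classes}), neither is possible.

\begin{theorem}\label{th:class}
Let $\mathcal Y$ and $\mathcal S$ each be one of the six classes in (\ref{eq:classes}). Then $\DGG\le\DMG$ holds for all $Y\in\mathcal Y$ and $S\in\mathcal S$ if and only if $\mathcal Y$ is not HNBUE and $\mathcal S$ is IFR.
\end{theorem}
\begin{pf}
Sufficiency is Theorem~\ref{th:ifr}. Constants belong to all six classes. By (\ref{eq:classes}) and (\ref{eq:diff}), necessity follows from two examples with $E[\kappa(S)]<0$. In the first, $Y$ is HNBUE and $S$ is constant. In the second, $Y$ is constant and $S$ is both IFRA and DMRL.

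First, let $Y=1$ with probability $7/8$ and $Y=3$ otherwise, so that $m=5/4$. Then $E[(Y-t)^+]=\max\{m-t,(3-t)/8,0\}$. The convex function $me^{-t/m}$ lies above its tangents $m-t$ and $(m(1+\log8)-t)/8$. Since $m(1+\log8)>3$, the variable $Y$ is HNBUE. Let $S=n$ be an integer. By the discrete renewal theorem, the probability of an arrival at the integer $j$ tends to $1/m$ as $j\to\infty$. Hence (\ref{eq:last}) gives
\begin{align}
E[W(n)]\to\frac1m\sum_{j=0}^2E[(Y-j)^+]=\frac{13}{10}.
\end{align}
Thus $g(n)\to-1/20$. Since $n-\beta\ge n/2$ and $v$ is bounded, $\kappa(n)<0$ for large $n$.

Second, let $Y=1/n$ and $0<\epsilon\le1$. Define
\begin{align}
J_n(t)=\int_0^{t\wedge(1/4)}\ind\{\langle nx\rangle\ge\tfrac12\}\,dx,\qquad
\bar F_S(t)=e^{-\epsilon tJ_n(t)}\,\ind\{t<1\}.
\end{align}
Since $J_n$ is nondecreasing, $S$ is IFRA. On $(0,1)$, its failure rate $h=\epsilon(J_n+tJ_n')$ and its mean residual life $r$ are both at most one. Hence $r'=hr-1\le0$ almost everywhere, and $S$ is DMRL. Here $g(t)=\langle nt\rangle/n$, which vanishes at the atom $t=1$, and $0\le v\le1/(2n^2)$. Consequently,
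\begin{align}
nE[\kappa(S)]=\epsilon\int_0^1(t-\beta)\langle nt\rangle\big(J_n(t)+tJ_n'(t)\big)e^{-\epsilon tJ_n(t)}\,dt+O(1/n).
\end{align}
As $n\to\infty$, $J_n$ converges uniformly to $J(t)=\frac12(t\wedge\frac14)$. The periodic functions $\langle x\rangle$ and $\langle x\rangle\ind\{\langle x\rangle\ge\frac12\}$ have means $1/2$ and $3/8$. Therefore
\begin{align}
\lim_{n\to\infty}\frac{nE[\kappa(S)]}{\epsilon}
=\int_0^1(t-\beta_\epsilon)\left(\frac{J(t)}2+\frac{3t}{8}\ind\{t<\tfrac14\}\right)e^{-\epsilon tJ(t)}\,dt,
\end{align}
where $\beta_\epsilon=\int_0^1te^{-\epsilon tJ(t)}dt\big/\int_0^1e^{-\epsilon tJ(t)}dt$. As $\epsilon\to0$, we have $\beta_\epsilon\to1/2$, and the right hand side tends to
\begin{align}
\int_0^{1/4}\left(t-\frac12\right)\frac{5t}{8}\,dt+\int_{1/4}^1\left(t-\frac12\right)\frac1{16}\,dt=-\frac5{768}+\frac3{512}=-\frac1{1536}.
\end{align}
Choosing $\epsilon$ small and then $n$ large gives $E[\kappa(S)]<0$.
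\end{pf}

\subsection{Arbitrary interarrival and exponential service times}
We finally consider the best arrivals instead of the worst. For exponential service, periodic arrivals are known to be optimal in the first come first served queue \cite{TKM} and under preemption \cite{SU19}. Under dropping, \cite[Section~III-B]{SU19} observes the same behavior numerically. We now prove it.

\begin{theorem}\label{th:gm}
In a G/M/1/1 system with dropping, let the service rate be $\mu$, and let $Y$ have mean $m$ and a finite second moment. The average age satisfies
\begin{align}
\DGM\ge\frac m2+\frac{m}{e^{\mu m}-1}+\frac1\mu, \label{eq:gm}
\end{align}
with equality if and only if $Y=m$ almost surely.
\end{theorem}
\begin{pf}
The distribution of $B$ is proportional to $e^{-\mu x}dU(x)$. This measure has total mass $(1-E[e^{-\mu Y}])^{-1}=(\mu mE[e^{-\mu Y^*}])^{-1}$. Taking the logarithmic derivative in $\mu$ and using (\ref{eq:exact}), we recover \cite[Corollary~1]{SU19} in the form
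\begin{align}
\DGM=\frac2\mu+E[Y^*]-\frac{E[Y^*e^{-\mu Y^*}]}{E[e^{-\mu Y^*}]}. \label{eq:gm2}
\end{align}
The density of $Y^*$ is at most $1/m$, so its quantile function is $Q(x)=mx+\eta(x)$ with $\eta$ nondecreasing. Let $V$, $V_0$ and $V_1$ have densities on $(0,1)$ proportional to $1$, $e^{-\mu mx}$ and $e^{-\mu Q(x)}$, respectively. Each density is the previous one times a nonincreasing function. Hence $V_1$ is stochastically smaller than $V_0$, which is stochastically smaller than $V$. By (\ref{eq:gm2}),
\begin{align}
\DGM-\frac2\mu=E[Q(V)]-E[Q(V_1)]\ge m\big(E[V]-E[V_1]\big)\ge m\big(E[V]-E[V_0]\big).
\end{align}
Since $mE[V_0]=1/\mu-m/(e^{\mu m}-1)$, this is (\ref{eq:gm}). If $Y=m$, then $\eta=0$ and equality holds. Conversely, equality forces $E[V_1]=E[V_0]$, so these ordered variables have the same distribution and $\eta$ is constant. Then $\bar F_Y$ takes only the values $0$ and $1$, so $Y=m$.
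\end{pf}

\section{Conclusions}
For a G/G/1/1 system with dropping, the first two moments of the interarrival and service times give a sharp guarantee on the average age, whatever the shapes of the distributions. The guarantee comes from a distributional bound that also covers nondecreasing concave penalties. If the interarrival times are NBUE, a design based on the Poisson formula is safe for IFR service times. For NBUE service times, it can underestimate the average age, and the supremum of the error is $1/e$ times the mean interarrival time. With exponential service, periodic arrivals are the unique best renewal arrivals of a given rate.

\end{document}
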